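\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hp}{\widehat\pi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Unseeded graph matching at a polynomial rate\\ in polynomial time for every graphon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two networks that share their nodes and their graphon. Their edges may be independent, and the node correspondence is completely unknown. For Lipschitz graphons, polynomial-time methods have so far been guaranteed only an error that decays as a power of $\log n$. We give an $O(n^3)$ spectral method with error $O(n^{-\kappa})$ for an absolute constant $\kappa>0$. The guarantee holds entrywise for Lipschitz graphons. In normalized operator norm it holds uniformly over \emph{all} graphons, with no assumption on smoothness, rank, eigengaps or symmetry. The method also approximates the true correspondence: along each fixed eigenfunction of the graphon, every node agrees with its match at the root-$n$ rate, up to logarithms. The proof shows that the random sampling of nodes splits every large repeated eigenvalue, and makes every leading eigenvector detectably different from its negative. If the two node sets were independent, a polynomial rate in polynomial time would put graph isomorphism in RP.
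\end{abstract}

\section{Introduction}

Graph matching asks for a permutation matrix $P$ that solves
\begin{equation}\label{eq:problem}
\min_{P}\|PW^{(1)}P^T-W^{(2)}\|_F .
\end{equation}
In the statistical form of the problem, $W^{(1)}$ and $W^{(2)}$ are $n\times n$ edge probability matrices. We see one adjacency matrix drawn from each, and we know no pair of corresponding nodes, or seed.

\citet{zhang2018consistent} proved that \eqref{eq:problem} can be solved consistently in polynomial time when both networks come from a Lipschitz graphon. That method compresses each network to about $\log n/\log\log n$ representatives and tries all matchings between them. Its error bound is of order $(\log\log n/\log n)^{1/2}$, whereas exhaustive search attains a polynomial rate. That paper asks for better rates from feasible methods. It also points out that no adaptive way is known to extend the low-rank spectral method of \citet{zhang2018unseeded} to graphons of full rank. We give such an extension, with a polynomial rate, for networks between which a true correspondence exists.

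Most efficient matching algorithms rely on correlation between the edges of the two networks \citep{ding2021efficient,mao2023random,ding2023efficiently}. Without it, guarantees are known mainly for particular latent geometries. For Gaussian dot product models of dimension $d$, \citet{wang2022random} found the recovery thresholds in low dimension. \citet{gong2024umeyama} analyzed the spectral method of \citet{umeyama1988} in the same model, enumerating all $2^d$ choices of eigenvector signs. Recently \citet{niu2026high} and \citet{huang2026graph} obtained exact recovery in polynomial time for Gaussian and spherical models of at least polylogarithmic dimension, even when the latent positions are only correlated. These analyses use the specific latent distribution. For general random dot product graphs of fixed dimension, \citet{qi2025asymptotically} match nodes with the help of seeds.

Additive approximation schemes for quadratic assignment \citep{arora2002new,dahan2026robust} apply more widely, but the exponents of their running times grow as the accuracy improves. To our knowledge, no polynomial-time method was known to beat a power of $\log n$ uniformly over Lipschitz graphons.

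The obstacle is symmetry. A graphon can have repeated eigenvalues and a large automorphism group, and its spectral embedding is then determined only up to an orthogonal transformation \citep{agterberg2020two}. Searching over such transformations takes time exponential in the working rank, which confines the rank to about $\log n$. We show that no search is needed. The fluctuations of the sampled nodes are common to both networks, and they always break the symmetry by a detectable amount.

This rests on two facts, each proved uniformly over all graphons and for polynomially many eigenvalues at once. First, the large eigenvalues of the network are well separated. For a fixed kernel, the fluctuations of eigenvalues were studied by \citet{koltchinskii2000random} and \citet{chatterjee2024fluctuation}, and gap bounds for matrices with independent entries were proved by \citet{nguyen2017random}. Our bound instead uses a resampled copy of the data, as in the method of exchangeable pairs \citep{stein1986approximate}, together with convexity. Second, the histogram of the entries of each leading eigenvector determines its sign. Comparing such histograms is a known heuristic in shape registration \citep{mateus2008articulated}. We give a version of it that provably works for every graphon.

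\section{Set up}

A graphon is a symmetric measurable function $f:[0,1]^2\to[0,1]$. It may depend on $n$. Let $\xi_1,\ldots,\xi_n$ be independent Uniform$(0,1)$ variables. Let $\pi^*$ be an unknown permutation, and put $\eta_{\pi^*(i)}=\xi_i$. The probability matrices have zero diagonals and
\[
W^{(1)}_{ij}=f(\xi_i,\xi_j),\qquad W^{(2)}_{ij}=f(\eta_i,\eta_j),\qquad i\neq j .
\]
Given the latent positions, each $A^{(\ell)}$, $\ell=1,2$, is symmetric with zero diagonal and has independent Bernoulli$(W^{(\ell)}_{ij})$ entries above the diagonal. We assume nothing about the dependence between $A^{(1)}$ and $A^{(2)}$. This is the perfectly dependent case of the model of \citet{zhang2018consistent}, without its smoothness assumption. Latent positions in $\R^d$ or on a manifold are included, since their law is an image of Uniform$(0,1)$.

For an estimate $\hp$ with permutation matrix $\widehat P$, we use the same loss as that paper:
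\[
\Loss(\widehat P)=\frac1n\big\|\widehat PW^{(1)}\widehat P^T-W^{(2)}\big\|_F .
\]

We also use a stricter measure. Write $f_u=f(u,\cdot)$. For a kernel $g$, let $T_g$ be its integral operator on $L^2[0,1]$, and let $T=T_f$. Let $\lambda_a$ be the nonzero eigenvalues of $T$, with $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and let $\varphi_a$ be orthonormal eigenfunctions. We choose versions with $\lambda_a\varphi_a(u)=\langle f_u,\varphi_a\rangle$ for every $u$. Then
\begin{equation}\label{eq:bessel}
\sum_a\lambda_a^2\le1,\qquad \sum_a\lambda_a^2\varphi_a(u)^2\le1 .
\end{equation}
We will bound $|\varphi_a(\xi_i)-\varphi_a(\eta_{\hp(i)})|$ for all $i$ and $a$. A matching that differs from $\pi^*$ by an automorphism of $f$ can have a small loss, but it fails this criterion. For example, in a symmetric two-block model the criterion forbids swapping the blocks. It can still be met there, because the two sampled block sizes typically differ by order $\sqrt n$.

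Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix or operator, and $\sigma_a(\cdot)$ is the $a$th largest singular value.

\section{Our method}

We first give the intuition. Consider $f(u,v)=\{1+\cos2\pi(u-v)\}/2$. It has a double eigenvalue, and nothing in $f$ singles out a basis of that eigenspace. The sampled nodes, however, are not spread evenly around the circle. This splits the eigenvalue of the adjacency matrix by order $\sqrt n$, while the edge noise perturbs the matrix within the eigenspace only by order $1$. The two networks therefore have nearly the same eigenvectors, up to sign. We will see that this happens for every graphon.

To fix the sign of an eigenvector $y$, we compare statistics $\sum_i\phi(y_i)$, with $\phi$ odd, across the two networks. When the graphon has symmetries, such a statistic may be only of order $\sqrt n$. The small rotation between the two estimated eigenbases can change it by just as much. We therefore use many test functions and discount the directions in which a small rotation can move the vector of statistics. This is the classical way to remove a nuisance parameter \citep{neyman1959optimal}.

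For a working rank $r\ge1$, put $M=30r$ and
\[
\beta(t)=(1-t^2)_+^4,\qquad
\chi(t)=\frac{\int_{-\infty}^{4t}\beta}{\int_{-\infty}^{\infty}\beta},\qquad
t_m(z)=8M\Big(|z|-\frac14\Big)-(2m-1),\quad m=1,\ldots,M .
\]
The disjoint bins $\{|t_m|<1\}$ divide the range $1/4<|z|<1/2$. The function $\chi$ equals $0$ for $t\le-1/4$ and $1$ for $t\ge1/4$. Each bin carries two bumps and one step:
\[
\phi_{m,1}(z)=\sgn(z)\,\beta(t_m(z)),\quad
\phi_{m,2}(z)=\sgn(z)\,t_m(z)\beta(t_m(z)),\quad
\phi_{m,3}(z)=\sgn(z)\,\chi(t_m(z)).
\]
Together they form an odd $C^2$ map $\phi:\R\to\R^{3M}$. For $y\in\R^n$, write $F(y)=\sum_i\phi(y_i)$. The constant $C_0$ below is absolute, and any sufficiently large value will do.

\medskip
\begin{algorithm}[H]
\caption{Spectral matching with histogram signs}\label{alg:main}
\KwIn{Adjacency matrices $A^{(1)},A^{(2)}$ and a confidence parameter $K_0\ge\log n$}
\KwOut{A permutation $\hp$}
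Compute the eigendecompositions of $A^{(1)}$ and $A^{(2)}$\;
\For{$K\in\{K_0,2K_0,4K_0,\ldots\}$ with $K^{C_0}\le n$}{
Choose $\tau\in[\frac n{4K},\frac n{2K}]$ as far as possible from the singular values of $A^{(1)}$. Let $r$ be the number of singular values above $\tau$\;
For $\ell=1,2$, take the $r$ eigenvalues of $A^{(\ell)}$ of largest modulus and sort them by decreasing signed value. Let $Y^{(\ell)}=(y^{(\ell)}_1,\ldots,y^{(\ell)}_r)$ hold orthogonal eigenvectors for them, each of norm $\sqrt n$\;
For $a=1,\ldots,r$, set $J_a=n^{-1/2}\sum_i\phi'(y^{(1)}_{a,i})\,Y^{(1)}_{i\cdot}\in\R^{3M\times r}$ and
\[ s_a=\sgn\Big\{F(y_a^{(1)})^T\big(I+J_aJ_a^T\big)^{-1}F(y_a^{(2)})\Big\} \]
Set $d_K(i,j)=\big\{\sum_{a\le r}(y^{(1)}_{a,i}-s_ay^{(2)}_{a,j})^2\big\}^{1/2}$ for all $i,j$\;
}
Return a permutation $\hp$ that minimizes $\max_i\max_K K^{-C_0}d_K(i,\hp(i))$\;
\end{algorithm}
\medskip

Empty sums and maxima are zero. For the running time, note that $\|A^{(1)}\|_F\le n$ gives $r\le16K^2\le16n^{2/C_0}$. The last step is a bottleneck assignment problem, which takes $O(n^{2.5}\log n)$ operations by binary search and bipartite matching. The loop is cheaper. Counting an eigendecomposition as $O(n^3)$ operations, as usual, the total cost is $O(n^3)$ whatever the graphon.

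\section{Proof of the polynomial rate}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for every $n\ge8$, every $K_0\ge\log n$, every graphon $f$ and every $\pi^*$. With probability at least $1-2/K_0$, the output of Algorithm~\ref{alg:main} satisfies
\[
\max_{1\le i\le n}\big|\varphi_a(\xi_i)-\varphi_a(\eta_{\hp(i)})\big|\le\frac2{\sqrt n}\left(\frac{K_0}{|\lambda_a|}\right)^{C_0}\qquad\text{for all }a .
\]
\end{theorem}

\begin{corollary}\label{cor:rates}
Take $K_0=\log n$. There are absolute constants $\kappa>0$, $C$ and $n_0$ such that, for $n\ge n_0$, the following hold with probability at least $1-3/\log n$.
\begin{enumerate}
\item[(a)] For every graphon,
\[
\frac1n\big\|\widehat PW^{(1)}\widehat P^T-W^{(2)}\big\|\le n^{-\kappa},\qquad
\max_i\big\|T(f_{\xi_i}-f_{\eta_{\hp(i)}})\big\|_2\le n^{-\kappa},
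\]
and
\[
\Loss(\widehat P)\le\min_{0<\lambda\le1}\bigg\{3\Big(\sum_{|\lambda_a|<\lambda}\lambda_a^2\Big)^{1/2}+\frac1{\sqrt n}\Big(\frac{\log n}{\lambda}\Big)^{C_0+1}\bigg\}.
\]
\item[(b)] If $f$ is $L$-Lipschitz, then $\max_{i,j}|W^{(1)}_{ij}-W^{(2)}_{\hp(i)\hp(j)}|\le C_Ln^{-\kappa}$, where $C_L$ depends only on $L$. In particular, $\Loss(\widehat P)\le C_Ln^{-\kappa}$.
\item[(c)] Let the latent positions have any law on $[0,1]^d$. If $f$ is $\alpha$-H\"older in each argument, with $\alpha\le1$ and constant $L$ for the sup norm, then $\Loss(\widehat P)\le C(1+L)n^{-\kappa\alpha/d}$.
\item[(d)] Let the latent law have full support on a compact Riemannian manifold. If $f$ is $C^1$ and $u\mapsto f_u\in L^2$ is injective with injective differential, then $\max_i\dist(\xi_i,\eta_{\hp(i)})\le C_f(\log n)^{C_0}n^{-1/2}$, where $C_f$ depends only on the model.
\end{enumerate}
\end{corollary}

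The second quantity in (a) is the $L^2$ form of the similarity distance of \citet{lovasz2010regularity}. The last bound in (a) gives consistency for every fixed graphon.

\subsection{Conventions and preliminary bounds}

Fix one value of $K$ in the loop, so that $\log n\le K\le n^{1/C_0}$. Relabel the second network so that $\pi^*$ is the identity. We drop the superscript $\ell$ when an argument applies to each network separately.

We write $\tO(t)$ for a scalar, vector or matrix of norm at most $K^Ct$. Here $C$ denotes absolute constants that do not depend on $C_0$. Constants and powers of $\log n$ are thus $\tO(1)$. We choose $C_0$ last. It is taken so large that $K\ge C_0\log2$ is large, and that each of the finitely many powers $K^C$ below is smaller than $n^{0.001}$. ``With high probability'' means outside an event of probability $\tO(n^{-0.03})$.

We use the inequalities of Hoeffding and Bernstein, and the high-probability bound $\|A-W\|\le C\sqrt n$ \citep[Corollary 4.4.8]{vershynin2018high}. We also use the following inequality of \citet[Proposition 2.3]{arcones1993limit}. Call a kernel $q$ \emph{canonical} if its integral in either variable vanishes. If $q$ is canonical and $|q|\le1$, then
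\begin{equation}\label{eq:ustat}
\pr\Big(\Big|\sum_{j\ne k}q(\xi_j,\xi_k)\Big|>nt\Big)\le C\exp(-t/C).
\end{equation}
These inequalities have exponential tails. A union bound over $\exp(\tO(1))$ events therefore changes only the factor hidden in $\tO$.

For a kernel $g$, let $[g]$ be the matrix with entries $g(\xi_i,\xi_j)$ off the diagonal and zeros on it.

\begin{lemma}\label{lem:sing}
If $g$ is symmetric and $|g|\le b$, then with probability at least $1-1/n$,
\[
\max_{a\le n}\big|\sigma_a([g])-n\sigma_a(T_g)\big|\le Cb\,n^{3/4}(\log n)^{1/4}.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, every entry of $[g]^2$ is within $Cb^2\sqrt{n\log n}$ of $n\langle g_{\xi_i},g_{\xi_j}\rangle$. The Gram matrix of the $g_{\xi_i}$ has the same nonzero eigenvalues as $\sum_ig_{\xi_i}\otimes g_{\xi_i}$. By a second moment bound and the bounded differences inequality, this operator is within $Cb^2\sqrt{n\log n}$ of $nT_g^2$ in Hilbert--Schmidt norm. Weyl's inequality gives $|\sigma_a([g])^2-n^2\sigma_a(T_g)^2|\le Cb^2n^{3/2}\sqrt{\log n}$, and the claim follows.
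\end{proof}

At most $16K^2$ singular values of $A^{(1)}$ are as large as $n/(4K)$. So $\tau$ is at distance at least $n/(136K^3)$ from every singular value. Apply Lemma~\ref{lem:sing} to $f$, with $\lambda_a=0$ beyond the rank of $T$. With high probability, the selected rank satisfies $|\lambda_{r+1}|<1/K$, and either $r=0$ or
\begin{equation}\label{eq:admissible}
\lambda_*:=|\lambda_r|\ge\frac1{8K},\qquad |\lambda_r|-|\lambda_{r+1}|\ge\gamma:=\frac1{100K^3}.
\end{equation}
Every $r$ satisfying \eqref{eq:admissible} is at most $64K^2$. We now fix a deterministic such $r$, and take a union bound at the end. We renumber the first $r$ eigenpairs so that $\lambda_1\ge\cdots\ge\lambda_r$.

Put $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_r)$ and $x(u)=(\varphi_1(u),\ldots,\varphi_r(u))^T$. By \eqref{eq:bessel}, $\|x(u)\|\le8K$. For $c\in\R^r$, let $z_c(u)=c^Tx(u)$. Every subset of the ball $\{\|c\|\le2\}$ has a $1/n$-net of size at most $(5n)^r=\exp(\tO(1))$. When we say that a bound holds \emph{uniformly in $c$}, we mean over this ball. The quantity concerned will always be $\tO(n)$-Lipschitz in $c$, so a union bound over the net suffices.

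Let $X$ be the $n\times r$ matrix with rows $x(\xi_i)^T$, and let $g(u,v)=f(u,v)-x(u)^T\Lambda x(v)$. Then $g=\tO(1)$ pointwise, $\|T_g\|\le\lambda_*-\gamma$, and $\int g(u,v)x(v)\,dv=0$ for every $u$. We can write
\[
A=X\Lambda X^T+B,\qquad B=G+E+D,\qquad G=[g],\quad E=A-W,
\]
where $D=\tO(1)$ is diagonal. Let $\theta_1\ge\cdots\ge\theta_r$ be the eigenvalues of $A$ used by the algorithm. With high probability, Lemma~\ref{lem:sing} gives $\|B\|\le n(\lambda_*-3\gamma/4)$ and $|\theta_a|\ge n(\lambda_*-\gamma/4)$. Using also Hoeffding's inequality, and \eqref{eq:ustat} for $X^TGX$, we obtain
\begin{equation}\label{eq:basic}
\begin{gathered}
(\theta_aI-B)^{-1}=\tO(1/n),\qquad \max_{i,b}|(BX)_{ib}|=\tO(\sqrt n),\\
X^TBX=\tO(n),\qquad \Delta:=X^TX-nI=\tO(\sqrt n).
\end{gathered}
\end{equation}

\subsection{Sampling separates the eigenvalues}

The leading eigenvectors of both networks are governed by the same $r\times r$ matrix,
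\[
H=n\Lambda+\frac{\Lambda\Delta+\Delta\Lambda}2=\sum_{i=1}^nh(\xi_i),\qquad
h(u)=\frac{\Lambda x(u)x(u)^T+x(u)x(u)^T\Lambda}2 .
\]
Note that $\int h=\Lambda$. Let $\mu_1\ge\cdots\ge\mu_r$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_1,\ldots,v_r$.

\begin{lemma}\label{lem:gap}
For some absolute $C$, the event
$\mathcal G=\{\mu_a-\mu_{a+1}\ge K^{-C}\sqrt n\text{ for all }a<r\}$
has probability at least $1-K^{-4}$.
\end{lemma}

\begin{proof}
Fix $a<r$ and put $\delta=\mu_a-\mu_{a+1}$. Let $\mathcal S(\cdot)$ be the sum of the $a$ largest eigenvalues of a symmetric matrix. By Ky Fan's principle, it is the largest trace of a compression to an $a$-dimensional subspace. So $\mathcal S$ is convex and $r$-Lipschitz.

Take $1\le k\le n$ and fresh independent positions $\xi'_1,\ldots,\xi'_k$. Put $N=\sum_{i\le k}\{h(\xi_i')-\Lambda\}$. If we replace a uniformly chosen set of $k$ of the $\xi_i$ by the fresh positions, the law of $H$ does not change. The average of the new matrix over the choice of the set is $H+N-(k/n)(H-n\Lambda)$. By Jensen's inequality,
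\begin{equation}\label{eq:upper}
\ep\,\mathcal S(H+N)-\ep\,\mathcal S(H)\le\frac{rk}n\,\ep\|H-n\Lambda\|=\tO(k/\sqrt n).
\end{equation}

We now bound the left side from below. Put $w=v_a+\ii v_{a+1}$. The largest eigenvalue of the compression of $N$ to the span of $v_a$ and $v_{a+1}$ is
\[
\tfrac12\big(v_a^TNv_a+v_{a+1}^TNv_{a+1}\big)+\tfrac12|w^TNw| .
\]
Use its eigenvector, together with $v_1,\ldots,v_{a-1}$, in Ky Fan's principle. Since $N$ is centered and independent of $H$,
\begin{equation}\label{eq:lower}
\ep[\mathcal S(H+N)\mid H]-\mathcal S(H)\ge\max\Big\{0,\ \tfrac12\ep\big[|w^TNw|\,\big|\,H\big]-\delta\Big\}.
\end{equation}
The bound by $0$ is Jensen's inequality again.

With high probability, $H-n\Lambda=\tO(\sqrt n)$. Suppose this holds and $\delta\le\sqrt n$. Then $\Lambda w=\lambda_aw+\tO(n^{-1/2})$. Since $w^Tw=0$,
\[
w^T\{h(u)-\Lambda\}w=\lambda_a\{w^Tx(u)\}^2+\tO(n^{-1/2}).
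\]
Moreover, $\int|w^Tx|^4\ge(\int|w^Tx|^2)^2=4$. So, given $H$, the variable $U=w^TNw$ is a sum of $k$ independent centered terms, each of size $\tO(1)$ and second absolute moment at least $\lambda_a^2$. H\"older's inequality, applied conditionally on $H$, gives
\[
\ep|U|\ge(\ep|U|^2)^{3/2}(\ep|U|^4)^{-1/2}\ge4K^{-C_1}\sqrt k
\]
for an absolute $C_1>0$. Comparing \eqref{eq:upper} with \eqref{eq:lower}, we get
\[
\pr\big(\delta\le K^{-C_1}\sqrt k\big)=\tO\big(\sqrt{k/n}+n^{-0.03}\big).
\]
Take $k=\lceil nK^{-C_2}\rceil$ with $C_2$ a large absolute constant, and sum over $a$.
\end{proof}

The next three lemmas hold on $\mathcal G$, outside an event of probability $\tO(n^{-0.03})$.

\begin{lemma}\label{lem:vec}
For each $a\le r$, put $c_a=\Lambda X^Ty_a/\theta_a$ and $e_a=y_a-Xc_a$. Then $e_a=(\theta_aI-B)^{-1}BXc_a$, and
\[
\theta_a=\mu_a+\tO(1),\qquad c_a=\pm v_a+\tO(n^{-1/2}),\qquad \|e_a\|_\infty=\tO(n^{-1/2}).
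\]
\end{lemma}

\begin{proof}
We use \eqref{eq:basic} throughout. Clearly $c_a=\tO(1)$. The eigenvalue equation reads
\[
\theta_ae_a=BXc_a+Be_a .
\]
This gives the formula for $e_a$. Since $BX=\tO(n)$, it also gives $e_a=\tO(1)$. The rows of $B$ have norm $\tO(\sqrt n)$, so the same equation yields the entrywise bound. Multiplying it by $X^T$ gives $X^Te_a=\tO(1)$. Therefore
\[
\theta_ac_a=\Lambda X^Ty_a=\Lambda(nI+\Delta)c_a+\tO(1).
\]
Direct expansion shows that $H(I+\frac\Delta{2n})=(I+\frac\Delta{2n})\Lambda(nI+\Delta)+\tO(1)$. So the vector $\tilde c_a=(I+\frac\Delta{2n})c_a$ satisfies $(H-\theta_aI)\tilde c_a=\tO(1)$.

Since $Y^TY=nI$, the vectors $c_a$, and hence the $\tilde c_a$, are orthonormal up to $\tO(n^{-1/2})$. On $\mathcal G$, each $\theta_a$ is thus within $\tO(1)$ of a unique $\mu_b$, and $c_a=\pm v_b+\tO(n^{-1/2})$. Near-orthogonality makes $a\mapsto b$ a bijection. Both lists of eigenvalues are sorted, so $b=a$.
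\end{proof}

In particular, $\Gamma=(c_1,\ldots,c_r)$ is within $\tO(n^{-1/2})$ of an orthogonal matrix. It remains to show that the algorithm finds the correct signs.

\subsection{Linearizing the sign statistic}

Fix $a\le r$. Let $R=(\lambda_aI-T_g)^{-1}T_g$. This operator has the real symmetric kernel
\[
\rho(u,v)=\lambda_a^{-1}\big\{g(u,v)+\langle g_u,(\lambda_aI-T_g)^{-1}g_v\rangle\big\}=\tO(1),
\]
which satisfies
\begin{equation}\label{eq:rho}
\int g(u,u')\rho(u',v)\,du'=\lambda_a\rho(u,v)-g(u,v),\qquad \int\rho(u,v)x(v)\,dv=0 .
\end{equation}
For $\|c\|\le2$, define
\begin{equation}\label{eq:psi}
\psi_c(u)=\phi(z_c(u))+z_c(u)\,R[\phi'(z_c)](u),\qquad \Psi(c)=\sum_{i=1}^n\psi_c(\xi_i),
\end{equation}
where $R$ acts on each coordinate. The first term of $\psi_c$ is a node's own contribution to the histogram. The second is its effect on the eigenvector entries of all other nodes.

The functions $\phi$, $\phi'$ and $\phi''$ are $\tO(1)$. So $\psi_c(u)$ is $\tO(1)$ and is $\tO(1)$-Lipschitz in $c$. The map $\Psi$ is odd, and it is the same for both networks. In the next lemma, $J_a$ is computed from the network under consideration.

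\begin{lemma}\label{lem:lin}
For all $w\in\R^r$ with $\|w\|\le n^{0.01}$,
\[
F(y_a)+J_aw=\Psi\big(c_a+n^{-1/2}\Gamma w\big)+\tO(1+\|w\|^2).
\]
\end{lemma}

\begin{proof}
We first refine Lemma~\ref{lem:vec}. Put $Q=[\rho]$ and $Z=(Q+E/\lambda_a)X/n$. By Hoeffding's inequality and \eqref{eq:rho}, the entries of $Z$ are $\tO(n^{-1/2})$, so $Z=\tO(1)$. The quantities $\theta_a-n\lambda_a$, $E$ and $D$ are all $\tO(\sqrt n)$. Hence
\[
(\theta_aI-B)Z=\lambda_aQX+EX-\frac{GQX}n-\frac{GEX}{n\lambda_a}+\tO(\sqrt n).
\]
The entries of $GEX$ are $\tO(n)$, by Hoeffding's inequality given the latent positions. Given $\xi_i$, the kernel
\[
(u,v)\mapsto\big\{g(\xi_i,u)\rho(u,v)-\lambda_a\rho(\xi_i,v)+g(\xi_i,v)\big\}\varphi_b(v),\qquad b\le r,
\]
is canonical by \eqref{eq:rho}. Apply \eqref{eq:ustat} to it over the other $n-1$ nodes. Terms with a repeated index contribute $\tO(n)$, so the entries of $GQX-n(\lambda_aQ-G)X$ are $\tO(n)$. Therefore $(\theta_aI-B)Z=BX+\tO(\sqrt n)$. The formula for $e_a$ now gives
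\[
y_a=(X+Z)c_a+\tO(n^{-1/2}).
\]
Also $Y=(X+Z)\Gamma+\tO(1)$. With $c=c_a+n^{-1/2}\Gamma w$, which has norm at most $2$, we get
\[
y_a+n^{-1/2}Yw=(X+Z)c+\tO\big((1+\|w\|)n^{-1/2}\big).
\]
The map $F$ is $\tO(\sqrt n)$-Lipschitz, and $\|n^{-1/2}Yw\|=\|w\|$. Taylor's theorem at $y_a$ thus yields
\[
F(y_a)+J_aw=F((X+Z)c)+\tO(1+\|w\|^2).
\]

Taylor's theorem at $Xc$ gives
\[
F((X+Z)c)=\sum_i\phi(z_c(\xi_i))+\frac1n\sum_{i\ne j}\phi'(z_c(\xi_i))\Big\{\rho(\xi_i,\xi_j)+\frac{E_{ij}}{\lambda_a}\Big\}z_c(\xi_j)+\tO(1).
\]
The part involving $E$ is $\tO(1)$ uniformly in $c$, by Hoeffding's inequality. By \eqref{eq:rho}, the kernel
\[
(u,v)\mapsto\big\{\phi'(z_c(u))\rho(u,v)-R[\phi'(z_c)](v)\big\}z_c(v)
\]
is canonical. So \eqref{eq:ustat} shows that the part involving $\rho$ equals $\sum_jz_c(\xi_j)R[\phi'(z_c)](\xi_j)+\tO(1)$, uniformly in $c$. Thus $F((X+Z)c)=\Psi(c)+\tO(1)$.
\end{proof}

\subsection{The sign statistic is not small}

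There are two difficulties in bounding $\Psi$ from below near $v_a$. The two terms in \eqref{eq:psi} might cancel, and $v_a$ depends on the same sample as $\Psi$.

\begin{lemma}\label{lem:anti}
We have $\|\Psi(c)\|\ge n^{0.03}$ for every $c$ within distance $n^{-1/4}$ of $v_a$ or $-v_a$.
\end{lemma}

\begin{proof}
Put $p_m(c)=\int\beta(t_m(z_c))^2$. Call $c$ \emph{spread} if $\|c\|\le2$ and $p_m(c)\ge n^{-0.6}$ for all $m$. We treat spread vectors with the bump functions and the other vectors with the step functions.

\emph{Step 1: there is no cancellation.}
Fix a spread $c$ and write $z=z_c$. Let $\zeta(u)\in\mathbb C^M$ have coordinates $\zeta_m=(\psi_c)_{m,1}+\ii(\psi_c)_{m,2}$. For a unit vector $\omega\in\mathbb C^M$, put
\[
\Phi=\sum_m\omega_m(\phi_{m,1}+\ii\phi_{m,2}),\qquad q=\Phi'(z)/z,\qquad p=\sum_m|\omega_m|^2p_m(c),
\]
with $q=0$ where $z=0$. Then $\omega^T\zeta=\Phi(z)+zR[\Phi'(z)]$, so
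\[
\int\overline{\omega^T\zeta}\;q=\int\frac{\overline{\Phi(z)}\,\Phi'(z)}z+\int\overline{R[\Phi'(z)]}\;\Phi'(z).
\]
The last integral is real, because $R$ is self-adjoint. The bins are disjoint, and the Wronskian of $\beta(t)$ and $t\beta(t)$ is $\beta(t)^2$. Taking imaginary parts gives
\[
\operatorname{Im}\int\overline{\omega^T\zeta}\;q=8M\sum_m|\omega_m|^2\int\frac{\beta(t_m(z))^2}{|z|}\ge16Mp .
\]
On the other hand, $|\{(1+\ii t)\beta(t)\}'|\le13\beta(t)^{3/4}$, and $|z|\ge1/4$ on the bins. Jensen's inequality then gives $\|q\|_2\le416Mp^{3/8}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:nocancel}
\int|\omega^T\zeta|^2\ge\frac{p^{5/4}}{676}\ge2\nu,\qquad \nu:=n^{-0.76}.
\end{equation}

View $\zeta(\xi_1)$ as a random vector in $\R^{2M}$. We claim that its covariance has at least $M-1$ eigenvalues that are at least $\nu$. If not, there is a real subspace of $\mathbb C^M$ of dimension $M+2$ whose unit vectors $\omega$ all satisfy $\mathrm{Var}(\operatorname{Re}\omega^T\zeta(\xi_1))<\nu$. Requiring mean zero leaves a subspace of dimension at least $M+1$. This subspace meets its image under multiplication by $\ii$, so it contains both $\omega$ and $\ii\omega$ for some unit $\omega$. Adding the two variances contradicts \eqref{eq:nocancel}.

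\emph{Step 2: all spread vectors at once.}
Let $V_i\in\R^{M-1}$ be the projection of $\zeta(\xi_i)$ on these $M-1$ eigenvectors. Then $\|V_i\|\le b$ for some $b=\tO(1)$, and $\|\Psi(c)\|\ge\|\sum_iV_i\|$. We bound the small-ball probability by the Fourier method \citep{esseen1968concentration}. Since $\cos s\le1-s^2/4$ for $|s|\le2$, every $\alpha$ with $\|\alpha\|\le1/b$ satisfies
\[
|\ep\exp(\ii\alpha^TV_1)|^2=\ep\cos\{\alpha^T(V_1-V_2)\}\le1-\nu\|\alpha\|^2/2 .
\]
Let $t=2n^{0.03}$, and let $\alpha\sim N(0,t^{-2}I)$ be independent of the sample. Then
\begin{align*}
\pr(\|\Psi(c)\|\le t)&\le2\,\ep\exp\Big(-\frac{\|\sum_iV_i\|^2}{2t^2}\Big)=2\,\ep\exp\Big(\ii\alpha^T\sum_iV_i\Big)\\
&\le2\Big(1+\frac{n\nu}{2t^2}\Big)^{-(M-1)/2}+2\,\pr(\|\alpha\|>1/b)\\
&\le2n^{-0.08(M-1)}+2\exp(-n^{0.05}).
\end{align*}
Since $M=30r$, the product of this bound and $(5n)^r$ is at most $1/n$. Take a union bound over a $1/n$-net of the spread vectors, and recall that $\Psi$ is $\tO(n)$-Lipschitz. With high probability, $\|\Psi(c)\|\ge n^{0.03}$ for every spread $c$.

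\emph{Step 3: the step statistics.}
Let $k=\lceil n^{0.9}\rceil$ and $H_0=k\Lambda+\sum_{i>k}h(\xi_i)$. Let $v_0$ be a measurably chosen unit eigenvector for the $a$th eigenvalue of $H_0$. It is independent of $\xi_1,\ldots,\xi_k$. With high probability $H-H_0=\tO(n^{0.45})$, so on $\mathcal G$ the Davis--Kahan theorem gives $v_0=\pm v_a+\tO(n^{-0.05})$. Since $\Psi$ is odd, it suffices to treat vectors with $\|c-v_0\|\le n^{-0.04}$.

We claim that, with high probability,
\begin{equation}\label{eq:step}
\Big|\sum_{i=1}^n\phi_{m,3}(z_{v_0}(\xi_i))\Big|\ge n^{0.42}\qquad\text{for all }m .
\end{equation}
We have $\int z_{v_0}^2=1$ and $|z_{v_0}|\le8K$. So the set $\{|z_{v_0}|\ge1/2\}$ has measure at least $1/(100K^2)$, and $\int\phi_{m,3}(z_{v_0})^2$ is at least as large.

If the variance of the function $\phi_{m,3}(z_{v_0})$ is at least $1/(200K^2)$, condition on $\xi_{k+1},\ldots,\xi_n$ and apply the Berry--Esseen theorem to the first $k$ terms. The inequality in \eqref{eq:step} then fails with probability $\tO(n^{0.42}/\sqrt k)=\tO(n^{-0.03})$. Otherwise, $|\int\phi_{m,3}(z_{v_0})|\ge1/(15K)$. The inequality then follows from Hoeffding's bound $\sum_i\phi_{m,3}(z_c(\xi_i))=n\int\phi_{m,3}(z_c)+\tO(\sqrt n)$, which holds uniformly in $c$. This proves the claim.

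\emph{Step 4: vectors that are not spread.}
By Bernstein's inequality, with high probability,
\[
\sum_i\beta(t_m(z_c(\xi_i)))^2\le2np_m(c)+\tO(1)
\]
uniformly in $c$ and $m$. Suppose that $\|c-v_0\|\le n^{-0.04}$ and $p_m(c)<n^{-0.6}$ for some $m$. Then the set $\mathcal I=\{u:|t_m(z_c(u))|\le1/2\}$ has measure $O(n^{-0.6})$ and contains $\tO(n^{0.4})$ sample points.

We have $|z_c-z_{v_0}|\le1/(32M)$ everywhere. Outside $\mathcal I$, it follows that $\phi_{m,3}(z_c)=\phi_{m,3}(z_{v_0})$ and $\phi_{m,3}'(z_c)=0$. As $\rho=\tO(1)$, we also get $\|R[\phi'_{m,3}(z_c)]\|_\infty=\tO(n^{-0.6})$. Hence
\[
\Psi(c)_{m,3}=\sum_i\phi_{m,3}(z_{v_0}(\xi_i))+\tO(n^{0.4}),
\]
and \eqref{eq:step} completes the proof.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of the preceding lemmas, for both networks and all $a\le r$. Lemma~\ref{lem:vec} provides a sign $s$ with $sc_a^{(2)}=c_a^{(1)}+\tO(n^{-1/2})$. We show that $s_a=s$. Write $F_\ell=F(y_a^{(\ell)})$. Let $J_a$ and $\Gamma$ refer to the first network, and define a Euclidean norm on $\R^{3M}$ by
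\[
\|q\|_*^2=q^T(I+J_aJ_a^T)^{-1}q=\min_w\big\{\|q-J_aw\|^2+\|w\|^2\big\}.
\]

Take $w=\sqrt n\,\Gamma^{-1}(sc_a^{(2)}-c_a^{(1)})=\tO(1)$. Apply Lemma~\ref{lem:lin} to the second network with argument $0$, and to the first with argument $w$. Since $\Psi$ is odd,
\[
sF_2=\Psi(sc_a^{(2)})+\tO(1)=F_1+J_aw+\tO(1).
\]
Thus $\|sF_2-F_1\|_*=\tO(1)$.

We also have $\|F_1\|_*>n^{0.01}$. Otherwise, some $w$ with $\|w\|\le n^{0.01}$ would satisfy $\|F_1+J_aw\|\le n^{0.01}$. Lemma~\ref{lem:lin} would then give $\Psi(c)=\tO(n^{0.02})$ at a point $c=\pm v_a+\tO(n^{-0.49})$, contrary to Lemma~\ref{lem:anti}.

So $\|sF_2-F_1\|_*<\|F_1\|_*$. The inner product of $sF_2$ and $F_1$ for this norm is therefore positive, which means that $s_a=s$. By the entrywise bound in Lemma~\ref{lem:vec} and the near-orthogonality of $\Gamma$,
\begin{equation}\label{eq:dist}
\max_{i,j}\Big|d_K(i,j)-\|x(\xi_i)-x(\eta_j)\|\Big|=\tO(n^{-1/2})\le K^{C_0}n^{-1/2}.
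\end{equation}

Now take the union bound over the ranks satisfying \eqref{eq:admissible}. The total failure probability is at most $64K^{-2}+\tO(n^{-0.03})\le1/K$. Outside this event, \eqref{eq:dist} holds for the selected rank, and $x$ includes every $\varphi_a$ with $|\lambda_a|\ge1/K$. Summing over $K$ gives a failure probability of at most $2/K_0$.

By \eqref{eq:dist}, the permutation $\pi^*$ has cost at most $n^{-1/2}$ in the last step of the algorithm. So does $\hp$. Hence, for all $i$ and every $K$ in the loop,
\[
\|x(\xi_i)-x(\eta_{\hp(i)})\|\le2K^{C_0}n^{-1/2}.
\]
Given any $a$, let $K$ be the least element of $\{K_0,2K_0,\ldots\}$ with $K\ge1/|\lambda_a|$. Then $K\le K_0/|\lambda_a|$. If $K^{C_0}\le n$, the last display proves the theorem for this $a$. If not, \eqref{eq:bessel} bounds the difference by $2K\le2K^{C_0}n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
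Fix a deterministic $\lambda\in(0,1]$. Define $x$, $\Lambda$ and $g$ as before, now from the eigenpairs with $|\lambda_a|\ge\lambda$. There are at most $\lambda^{-2}$ of them, and $|g|\le2/\lambda$. Theorem~\ref{thm:main} gives
\[
\max_i\|x(\xi_i)-x(\eta_{\hp(i)})\|\le\epsilon:=2\lambda^{-1}(\lambda^{-1}\log n)^{C_0}n^{-1/2}.
\]

(a) Since $\|\Lambda x(u)\|\le1$, the low-rank part of $f$ contributes at most $2\epsilon$ to each entry of $\widehat PW^{(1)}\widehat P^T-W^{(2)}$. The remainder is a difference of two permuted copies of $[g]$. Bernstein's inequality extends to U-statistics \citep[Section 5]{hoeffding1963probability}, and gives
\[
n^{-2}\|[g]\|_F^2\le2\sum_{|\lambda_a|<\lambda}\lambda_a^2+\frac{C\log n}{\lambda^2n}
\]
with probability at least $1-1/n$. Taking the minimizing $\lambda$ proves the bound on the loss.

From now on take $\lambda=n^{-1/(8C_0)}$, so that $\epsilon\le n^{-1/4}$ for large $n$. By Lemma~\ref{lem:sing}, $\|[g]\|\le2n\lambda$ with probability at least $1-1/n$. This proves the operator norm bound. For $q=f_{\xi_i}-f_{\eta_{\hp(i)}}$, expanding in eigenfunctions gives $\|Tq\|_2^2\le\epsilon^2+\lambda^2$.

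(b) Both $q$ and $Tq$ are $2L$-Lipschitz and bounded by $1$. Such functions satisfy $\|\cdot\|_\infty\le C_L\|\cdot\|_2^{2/3}$. Also
\[
\|q\|_2^2=Tq(\xi_i)-Tq(\eta_{\hp(i)})\le2\|Tq\|_\infty .
\]
Therefore $\|q\|_\infty\le C_L\|Tq\|_2^{2/9}$. Apply this in each argument of $f$, and decrease $\kappa$.

(c) A step function on a grid with $\lfloor\lambda^{-1/d}\rfloor$ cells per axis has rank at most $1/\lambda$. It approximates $f$ within $4L\lambda^{\alpha/d}$. By the Eckart--Young theorem, $\sum_{|\lambda_a|<\lambda}\lambda_a^2\le\lambda+16L^2\lambda^{2\alpha/d}$. Now use (a).

(d) The secants $(f_u-f_{u'})/\dist(u,u')$ have compact closure in $L^2$, and this closure avoids $0$. By continuity, every $f_u$ is orthogonal to the kernel of $T$. So the projection on some finite set of eigenfunctions is bounded below on the secants. Thus $\dist(u,u')\le C_f\max_{a\le r_f}|\varphi_a(u)-\varphi_a(u')|$ for some finite $r_f$, and Theorem~\ref{thm:main} applies.
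\end{proof}

\section{Discussions}

Our method needs the two networks to share their nodes, whereas the method of \citet{zhang2018consistent} also covers independent latent positions. The following elementary reduction explains the restriction. Graph isomorphism is solvable in quasi-polynomial time \citep{babai2016graph}, but it is not known to lie in RP.

\begin{proposition}
Let the $\xi_i$ and the $\eta_j$ all be independent, and let $\kappa\in(0,1]$. Suppose that a polynomial-time algorithm achieves $\Loss\le n^{-\kappa}$ with probability at least $2/3$, for all $1$-Lipschitz graphons and all large $n$. Then graph isomorphism is in RP.
\end{proposition}

\begin{proof}
Take two graphs on $k$ vertices. Let $\Theta^{(\ell)}_{ab}$ be $1$ for an edge of graph $\ell$, $1/2$ for a non-edge, and $0$ for $a=b$. Divide $[0,1]$ into $k$ equal intervals $I_a$, and put $\omega(u)=\min\{1,k^3\dist(u,k^{-1}\mathbb Z)\}$. The graphons
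\[
f^{(\ell)}(u,v)=k^{-3}\omega(u)\omega(v)\Theta^{(\ell)}_{ab},\qquad u\in I_a,\ v\in I_b,
\]
are $1$-Lipschitz. Sample one network with $n=\lceil k^{6/\kappa}\rceil$ nodes from each, independently, and run the algorithm.

If the graphs are isomorphic, then $(W^{(2)},A^{(2)})$ has the law of a sample from $f^{(1)}$. So $\Loss\le k^{-6}$ with probability at least $2/3$. With probability $1-o(1)$, each interval holds at least $n/(2k)$ nodes, and each network has at most $3n/k^2$ nodes with $\omega<1$.

Pick a uniform node of the first network from each interval. With probability at least $1-12/k$, all chosen nodes and their matches have $\omega=1$. The expected sum of squared discrepancies among the chosen nodes is at most $4k^{-10}$. A disagreement between $\Theta^{(1)}$ and $\Theta^{(2)}$ would cost at least $k^{-6}/4$. So with probability at least $2/3-o(1)$, the intervals of the matched nodes define an isomorphism. We accept only after checking it.
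\end{proof}

We have not determined the best exponent $\kappa$, and the value given by our proof is small. For Lipschitz graphons a natural target is $n^{-1/3}$, the rate at which singular value thresholding estimates a single probability matrix \citep{xu2018rates}.

The rate in Corollary~\ref{cor:rates}(d), by contrast, is optimal up to logarithms. To see this, let $f$ be Lipschitz with values in $[1/4,3/4]$, let the networks be conditionally independent, and let $\pi^*$ be uniform. Reveal all the $\xi_i$. Reveal $\pi^*$ except for the order of two nodes whose latent distance lies between $\epsilon n^{-1/2}$ and $2\epsilon n^{-1/2}$. The two remaining hypotheses have Kullback--Leibler divergence $O(\epsilon^2)$. So any method makes a latent error of at least $\epsilon n^{-1/2}/2$ with probability at least $1/2-O(\epsilon)-o(1)$.

Because Theorem~\ref{thm:main} is uniform in $f$, it also covers moderately sparse networks. Multiplying $f$ by a density factor rescales the eigenvalues and leaves the eigenfunctions unchanged, so the bound remains polynomially small when that factor is a sufficiently small negative power of $n$. Much sparser networks would need a finer expansion of the eigenvectors. It is also open whether a polynomial rate can be attained in polynomial time when the networks share only a constant fraction of their nodes.

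\begin{thebibliography}{99}
\small

\bibitem[Agterberg et~al.(2020)]{agterberg2020two}
J.~Agterberg, M.~Tang and C.~E. Priebe. On two distinct sources of nonidentifiability in latent position random graph models. arXiv:2003.14250, 2020.

\bibitem[Arcones and Gin\'e(1993)]{arcones1993limit}
M.~A. Arcones and E.~Gin\'e. Limit theorems for U-processes. \emph{Annals of Probability}, 21:1494--1542, 1993.

\bibitem[Arora et~al.(2002)]{arora2002new}
S.~Arora, A.~Frieze and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Mathematical Programming}, 92:1--36, 2002.

\bibitem[Babai(2016)]{babai2016graph}
L.~Babai. Graph isomorphism in quasipolynomial time. In \emph{STOC}, 2016.

\bibitem[Chatterjee and Huang(2024)]{chatterjee2024fluctuation}
A.~Chatterjee and J.~Huang. Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs. arXiv:2401.01866, 2024.

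\bibitem[Dahan et~al.(2026)]{dahan2026robust}
A.~Dahan, M.~Grohe, D.~Neuen and T.~Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

\bibitem[Ding et~al.(2021)]{ding2021efficient}
J.~Ding, Z.~Ma, Y.~Wu and J.~Xu. Efficient random graph matching via degree profiles. \emph{Probability Theory and Related Fields}, 179:29--115, 2021.

\bibitem[Ding et~al.(2023)]{ding2023efficiently}
J.~Ding, Y.~Fei and Y.~Wang. Efficiently matching random inhomogeneous graphs via degree profiles. arXiv:2310.10441, 2023.

\bibitem[Esseen(1968)]{esseen1968concentration}
C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 9:290--308, 1968.

\bibitem[Gong and Li(2024)]{gong2024umeyama}
S.~Gong and Z.~Li. The Umeyama algorithm for matching correlated Gaussian geometric models in the low-dimensional regime. arXiv:2402.15095, 2024.

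\bibitem[Hoeffding(1963)]{hoeffding1963probability}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Huang et~al.(2026)]{huang2026graph}
D.~Huang, A.~Jiao, S.~Li and Z.~Li. Graph matching in random geometric graphs I: Efficient algorithms. arXiv:2610.16675, 2026.

\bibitem[Koltchinskii and Gin\'e(2000)]{koltchinskii2000random}
V.~Koltchinskii and E.~Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli}, 6:113--167, 2000.

\bibitem[Lov\'asz and Szegedy(2010)]{lovasz2010regularity}
L.~Lov\'asz and B.~Szegedy. Regularity partitions and the topology of graphons. In \emph{An Irregular Mind}. Springer, 2010.

\bibitem[Mao et~al.(2023)]{mao2023random}
C.~Mao, Y.~Wu, J.~Xu and S.~H. Yu. Random graph matching at Otter's threshold via counting chandeliers. In \emph{STOC}, 2023.

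\bibitem[Mateus et~al.(2008)]{mateus2008articulated}
D.~Mateus, R.~Horaud, D.~Knossow, F.~Cuzzolin and E.~Boyer. Articulated shape matching using Laplacian eigenfunctions and unsupervised point registration. In \emph{CVPR}, 2008.

\bibitem[Neyman(1959)]{neyman1959optimal}
J.~Neyman. Optimal asymptotic tests of composite statistical hypotheses. In \emph{Probability and Statistics: The Harald Cram\'er Volume}. Wiley, 1959.

\bibitem[Nguyen et~al.(2017)]{nguyen2017random}
H.~Nguyen, T.~Tao and V.~Vu. Random matrices: tail bounds for gaps between eigenvalues. \emph{Probability Theory and Related Fields}, 167:777--816, 2017.

\bibitem[Niu et~al.(2026)]{niu2026high}
X.~Niu, T.~Schramm and J.~Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.

\bibitem[Qi et~al.(2025)]{qi2025asymptotically}
T.~Qi, V.~Andersson, P.~Viechnicki and V.~Lyzinski. Asymptotically perfect seeded graph matching without edge correlation (and applications to inference). arXiv:2506.02825, 2025.

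\bibitem[Stein(1986)]{stein1986approximate}
C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

\bibitem[Umeyama(1988)]{umeyama1988}
S.~Umeyama. An eigendecomposition approach to weighted graph matching problems. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 10:695--703, 1988.

\bibitem[Vershynin(2018)]{vershynin2018high}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wang et~al.(2022)]{wang2022random}
H.~Wang, Y.~Wu, J.~Xu and I.~Yolou. Random graph matching in geometric models: the case of complete graphs. In \emph{COLT}, 2022.

\bibitem[Xu(2018)]{xu2018rates}
J.~Xu. Rates of convergence of spectral methods for graphon estimation. In \emph{ICML}, 2018.

\bibitem[Zhang(2018a)]{zhang2018consistent}
Y.~Zhang. Consistent polynomial-time unseeded graph matching for Lipschitz graphons. arXiv:1807.11027, 2018.

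\bibitem[Zhang(2018b)]{zhang2018unseeded}
Y.~Zhang. Unseeded low-rank graph matching by transform-based unsupervised point registration. arXiv:1807.04680, 2018.

\end{thebibliography}

\end{document}
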